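\documentclass[draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gs}{\Gamma_{\rm s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{The Exact Error Floor of Federated Learning with Partial Model Aggregation: $n$ Shared ReLU Layers Give Order $\eta^{1+1/n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When only some devices are scheduled in each round, federated learning (FL) with constant learning rates stalls at an error floor. For partial model aggregation (PMA), in which devices share a feature extractor and keep their own predictors, the best existing bounds on this floor are linear in the learning rate. We determine the floor exactly, to leading order, for an extractor with $n$ ReLU layers and linear least-squares predictors trained near a nondegenerate local minimum. Scheduling noise enters the extractor but not the predictors. We prove that it therefore inflates the extractor until some predictor reaches its stability limit, and that training then stays at the least noisy rescaling of the extractor that keeps all predictors stable. If $m$ of $K$ devices are sampled per round, the floor is
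\[
\frac{n+1}{4n}\cdot\frac{K-m}{m(K-1)}\cdot\sigma_*^2\,\eta_u\Big(\frac{\eta_v}{2}\Big)^{1/n},
\]
where $\eta_u$ and $\eta_v$ are the learning rates of the extractor and the predictors, and the heterogeneity constant $\sigma_*^2$ is given by a convex program. Oscillations of the predictors account for a fraction $1/(n+1)$ of it. With a common learning rate $\eta$, the floor has order $\eta^{1+1/n}$, so its exponent is set by the number of shared layers.
\end{abstract}

\section{Introduction}
In wireless federated learning (FL), bandwidth and energy allow only a subset of the devices to reach the parameter server (PS) in each round. With heterogeneous data, the aggregated gradient then depends on which devices were scheduled, even at a minimum of the global loss. Training with a constant learning rate consequently ends at an error floor. The height of this floor determines how many devices have to be scheduled for a given accuracy.

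Partial model aggregation (PMA) averages the first $n$ layers of a network and leaves the remaining layers on the devices. Chen, Yi, Nallanathan and Li \cite{pma} designed a wireless scheduling scheme for it, starting from an upper bound on the floor. This paper asks what the floor actually is, and how it depends on $n$.

\subsection{Related Works}
From the FL perspective, shared extractors with personal predictors were introduced in \cite{fedper,fedrep}. The bound of \cite{pma} has a residual term that grows with the unscheduled data volume and does not vanish with the learning rates. For uniform sampling, Pillutla et al.\ \cite{pillutla} and, more sharply, Chen, Cao, Yuan and Wen \cite{sharper} bound the average squared gradient. Their sampling terms are linear in the learning rate. These results assume global smoothness and bounded gradient diversity, and they do not use the layered structure of the model. The floor disappears if one extractor is optimal for every device \cite{mishchenko}; we study the opposite case. Stationary bias expansions for fully shared models are given in \cite{tang}, and the edge of stability in federated training is examined in \cite{khandelwal}.

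From the perspective of training dynamics, stochastic gradient descent (SGD) with a small learning rate $\eta$ and gradient variance $N$ has stationary excess loss about $\eta N/4$ at an isolated minimum \cite{mandt,yaida}. Minima of ReLU networks are not isolated, because neurons can be rescaled. Gradient flow conserves a quantity for each rescaling \cite{du}, and finite steps break these laws \cite{kunin}. Noise then moves the parameters along the set of minima \cite{lwa}. In normalized networks, the resulting growth of the weights lowers the effective learning rate \cite{autorate}. The closest work is that of Ziyin et al.\ \cite{ziyin}, who show that SGD moves along a symmetry towards a point where the noise on its two sides is balanced, and that this can sharpen the loss; see also \cite{xu}. They allow this point to lie at infinity, which is what happens in PMA.

Growth of curvature is known to stop at the edge of stability \cite{cohen}. Damian et al.\ \cite{damian} identified the feedback responsible for this, and analyzed it for gradient descent with one unstable eigenvalue under assumptions on the trajectory. Central flows \cite{central,berthier} model several unstable eigenvalues, and \cite{liao} studies the effect of mini-batch noise. We use this feedback mechanism, but prove everything that we need about it.

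\subsection{Motivations and Contributions}
The experiments in \cite{pma} show almost the same final accuracy with 10 and with 50 scheduled devices, whereas full aggregation is sensitive to this number. This suggests that PMA may suppress scheduling noise in a way that the bounds miss. The formula $\eta N/4$ cannot decide the matter, since $N$ takes every positive value on the rescalings of a single minimum. One has to find out which rescaling the algorithm selects, and whether the formula is valid there. Our contributions are as follows.
\begin{itemize}
\item We prove that scheduling noise drives the extractor to a scale of order $\eta_v^{-1/(2n)}$, and that it stays there for any polynomial number of rounds. The limit minimizes the gradient variance among all rescalings for which every predictor is stable (Theorem~\ref{thm:where}). We make no assumption on the trajectory or on the number of critical eigenvalues, and add no artificial noise.
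\item We compute the error floor with its exact constant (Theorem~\ref{thm:floor}). It exceeds the classical formula at the selected point by the factor $1+1/n$.
\item With a common learning rate, the floor has order $\eta^{1+1/n}$ (Corollary~\ref{cor:common}). For these networks it is thus of strictly smaller order than the linear sampling terms of \cite{pillutla,sharper}, although the algorithm is unchanged.
\end{itemize}
The results are local and asymptotic. Their scope is discussed in Remark~\ref{rem:scope}.

\subsection{Organization and Notations}
Section~\ref{sec:model} describes the model, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:cons} derives consequences for scheduling. Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

Squares, quotients, exponentials and logarithms of vectors are taken entrywise, $\odot$ is the entrywise product, and $\one$ is the all-ones vector. Norms are Euclidean or spectral. The derivative of $C$ in direction $h$ is $DC[h]$. We write $x\lesssim y$ for $x=O(y)$, and $c,c'$ for positive constants that may change from line to line.

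\section{System Model}\label{sec:model}
\subsection{Federated Learning System}
There are $K$ devices, whose datasets $\mathcal D_k$ have equal sizes. The feature extractor is a bias-free, fully connected network
\[
\phi(u;x)={\rm ReLU}\big(W_n\,{\rm ReLU}(\cdots{\rm ReLU}(W_1x))\big)\in\mathbb R^r,
\]
where the vector $u$ lists the entries of $W_1,\dots,W_n$. Device $k$ has a predictor $v_k\in\mathbb R^r$, and $V=(v_1,\dots,v_K)$. The local and global losses are
\[
F_k(u,v)=\frac1{2|\mathcal D_k|}\sum_{(x,y)\in\mathcal D_k}\big(v^\top\phi(u;x)-y\big)^2,\qquad F(u,V)=\frac1K\sum_{k}F_k(u,v_k).
\]
Let $C_k(u)=\nabla_v^2F_k(u,v)$. Where $C_k(u)\succ0$, let $v_k^*(u)$ be the optimal predictor, $J_k(u)$ its Jacobian, and $f_k(u)$ the optimal loss. Then
\begin{equation}\label{eq:split}
F_k(u,v_k)=f_k(u)+\tfrac12z_k^\top C_k(u)z_k,\qquad z_k=v_k-v_k^*(u).
\end{equation}
We put $f=\frac1K\sum_kf_k$ and $z=(z_1,\dots,z_K)$.

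\subsection{Partial Model Aggregation}
Fix $1\le m\le K-2$. The scheduled sets $S_t$ are independent and uniformly distributed among the sets of $m$ devices. For example, this holds if the PS selects the $m$ strongest of $K$ channels whose gains are continuous and i.i.d.\ across devices and rounds. Let $\alpha_{k,t}$ be the indicator of $k\in S_t$. The PMA-FL round of \cite{pma} is
\begin{equation}\label{eq:update}
u_{t+1}=u_t-\eta_uG_t,\qquad v_{k,t+1}=v_{k,t}-\alpha_{k,t}\eta_v\,g_{k,t},
\end{equation}
where $G_t=\frac1m\sum_{k\in S_t}\nabla_uF_k(u_t,v_{k,t})$ and $g_{k,t}=\nabla_vF_k(u_t,v_{k,t})=C_k(u_t)z_{k,t}$. Any convention may be used at the kinks of the ReLU function.

\subsection{Rescaling Symmetry}
Assign a real number $\zeta_j$ to each neuron, and zero to each input. Give the weight from $i$ to $j$ the exponent $\zeta_j-\zeta_i$. The resulting vectors $a$ form a linear space $\A$, with orthogonal projector $P$. Let $B:\A\to\mathbb R^r$ send $a$ to the numbers $\zeta_j$ of the last layer, and let $B^\top$ be its adjoint. Since ReLU is positively homogeneous,
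\begin{equation}\label{eq:sym}
F_k(e^a\odot u,\;e^{-Ba}\odot v)=F_k(u,v)\qquad(a\in\A).
\end{equation}
Taking $\zeta_j$ to be the layer index shows that $\one\in\A$ and $B\one=n\one$. In particular, for $c>0$, the map $(u,V)\mapsto(cu,c^{-n}V)$ preserves all losses and turns a run of \eqref{eq:update} into a run with the learning rates
\begin{equation}\label{eq:rates}
(c^2\eta_u,\;c^{-2n}\eta_v).
\end{equation}
The quantity
\[
\eps=\eta_u\eta_v^{1/n}
\]
is unchanged by this map.

\subsection{Problem Formulation}
Let $u^\flat$ be a local minimizer of $f$, with value $F^*$. All points of $\Gamma=\{e^a\odot u^\flat:a\in\A\}$ are equivalent to it. Fix $\beta>2$ and let $T=\lceil\eps^{-\beta}\rceil$. We define the error floor as
\[
\mathcal G=\frac1T\sum_{t=T}^{2T-1}\big(F(u_t,V_t)-F^*\big),
\]
and seek its leading term for small learning rates. Two functions on $\Gamma$ will matter, namely the heterogeneity and the predictor curvature
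\[
\sigma^2(u)=\frac1K\sum_k\|\nabla f_k(u)\|^2,\qquad \Lambda(u)=\max_k\|C_k(u)\|.
\]
At $u\in\Gamma$ with optimal predictors, sampling without replacement gives $\E\|G_t\|^2=\varrho\,\sigma^2(u)$, where
\[
\varrho=\frac{K-m}{m(K-1)} .
\]

\section{Convergence Analysis and the Exact Error Floor}\label{sec:analysis}
We first identify the point of $\Gamma$ that PMA-FL selects, and then evaluate the loss around it.

\subsection{Convergence Analysis}
We make two assumptions. Both concern the data and the minimum only.

\begin{ass}[Nondegenerate minimum]\label{ass:min}
No entry of $u^\flat$ is zero, $\phi(\cdot\,;x)$ is smooth near $u^\flat$ for every training input, and $C_k(u^\flat)\succ0$ for all $k$. The kernel of $\nabla^2f(u^\flat)$ is exactly the tangent space $\{a\odot u^\flat:a\in\A\}$ of $\Gamma$.
\end{ass}

\begin{ass}[Heterogeneity]\label{ass:het}
At every $u\in\Gamma$: (i) there is no coordinate in which all the gradients $\nabla f_k(u)$ vanish; (ii) for each $k$, the vectors $J_k(u)\nabla f_j(u)$, $j=1,\dots,K$, span $\mathbb R^r$.
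\end{ass}

Assumption~\ref{ass:min} says that the minimum is isolated apart from rescalings. Assumption~\ref{ass:het} says that scheduling noise moves every shared weight, and moves every optimal predictor in all directions. The following proposition, proved in Appendix~\ref{app:example}, shows that the assumptions can be met at any depth and width.

\begin{prop}\label{prop:example}
For all $n\ge1$ and $r\ge2$, there are datasets on $K\ge4$ devices and a local minimizer, for an extractor with $n$ layers of width $r$, that satisfy both assumptions.
\end{prop}

The analysis starts from an exact form, for PMA-FL, of the broken conservation laws in \cite{du,kunin,ziyin}.

\begin{lem}\label{lem:balance}
Let $\mu_t=P(u_t^2)-\frac{\eta_u}{m\eta_v}\sum_kB^\top(v_{k,t}^2)$. Wherever the losses are differentiable,
\begin{equation}\label{eq:balance}
\mu_{t+1}-\mu_t=\eta_u^2P(G_t^2)-\frac{\eta_u\eta_v}{m}\sum_{k\in S_t}B^\top(g_{k,t}^2).
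\end{equation}
\end{lem}
\begin{proof}
Differentiating \eqref{eq:sym} gives $P(u\odot\nabla_uF_k)=B^\top(v\odot\nabla_vF_k)$. Hence the first-order terms cancel when \eqref{eq:update} is squared.
\end{proof}

At a minimum, every $g_{k,t}$ vanishes but $G_t$ does not. The first term in \eqref{eq:balance} thus enlarges the extractor, and the second is initially too small to oppose it. Since
\begin{equation}\label{eq:scaling}
\sigma^2(cu)=c^{-2}\sigma^2(u),\qquad\Lambda(cu)=c^{2n}\Lambda(u),
\end{equation}
the noise falls while the curvature rises. The predictor updates are stable as long as $\eta_v\Lambda\le2$. After the normalization \eqref{eq:rates} to $\eta_v=1$, this leads to the problem
\[
\mathcal P:\qquad\min\ \sigma^2(u)\quad\text{s.t.}\quad u\in\Gs=\{u\in\Gamma:\Lambda(u)\le2\}.
\]
Its properties are proved in Appendix~\ref{app:geom}.

\begin{lem}\label{lem:convex}
In the coordinates $a$, problem $\mathcal P$ is convex, its objective has a positive definite Hessian, and its feasible sublevel sets are compact. Its unique solution $u^\star$ satisfies $\Lambda(u^\star)=2$ and $\sigma^2(u^\star)=2^{-1/n}\sigma_*^2$, where
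\[
\sigma_*^2=\min_{u\in\Gamma}\ \sigma^2(u)\Lambda(u)^{1/n}>0 .
\]
\end{lem}

The next three results hold under Assumptions~\ref{ass:min} and~\ref{ass:het} in the following sense. There are a constant $\bar c>0$ and a neighborhood $\mathcal U$ of $(u^\flat,v_1^*(u^\flat),\dots,v_K^*(u^\flat))$, depending only on the data, $u^\flat$ and $m$, such that the conclusions hold along every sequence of runs with
\begin{equation}\label{eq:regime}
\eta_u\to0,\qquad\eta_u\le\bar c\,\eta_v,\qquad\eta_v\le\bar c,\qquad(u_0,V_0)\in\mathcal U .
\end{equation}
The rate $\eta_v$ may be fixed or may tend to zero. The first result, proved in Appendix~\ref{app:inflate}, covers the growth phase.

\begin{lem}\label{lem:inflate}
There are a compact set $\cK_0\subset\Gs$ and a stopping time $t_0$ such that, with probability tending to one, $t_0=O(\eps^{-2}\log(1/\eps))$ and
\[
\dist\big(\eta_v^{1/(2n)}u_{t_0},\cK_0\big)+\eta_v^{-1/2}\|z_{t_0}\|=o(1).
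\]
\end{lem}

After this phase, the extractor meets the stability limit and the descent inequality no longer applies. In Appendix~\ref{app:where} we show that the iterates nevertheless remain under control, and that they solve $\mathcal P$.

\begin{thm}\label{thm:where}
In probability,
\[
\max_{T\le t\le2T}\big\|\eta_v^{1/(2n)}u_t-u^\star\big\|\to0,\qquad\text{and hence}\qquad\max_{T\le t\le2T}\big|\eta_v\Lambda(u_t)-2\big|\to0 .
\]
\end{thm}

\subsection{The Error Floor}
By \eqref{eq:split}, $\mathcal G=\mathcal G_u+\mathcal G_v$. Here $\mathcal G_u$ is the time average of $f(u_t)-F^*$, and $\mathcal G_v$ is the time average of $\frac1{2K}\sum_kz_{k,t}^\top C_k(u_t)z_{k,t}$. Our main result is proved in Appendix~\ref{app:floor}.

\begin{thm}\label{thm:floor}
In probability, $\mathcal G_u/\eps\to\varrho\,\sigma^2(u^\star)/4$ and $\mathcal G_v/\eps\to\varrho\,\sigma^2(u^\star)/(4n)$. Consequently,
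\begin{equation}\label{eq:floor}
\mathcal G=(1+o(1))\,\frac{n+1}{4n}\cdot\frac{K-m}{m(K-1)}\cdot\sigma_*^2\,\eta_u\Big(\frac{\eta_v}{2}\Big)^{1/n}.
\end{equation}
\end{thm}

Two observations follow. 1) The predictors use exact local gradients and are never transmitted, yet their learning rate controls the damage done by scheduling. 2) The term $\mathcal G_u$ is the smallest value that the classical formula takes over all stable rescalings. PMA-FL finds this rescaling without tuning, and pays $\mathcal G_u/n$ for the predictor oscillations that hold it in place.

\section{Consequences for Device Scheduling}\label{sec:cons}
\subsection{A Common Learning Rate}
The case $\eta_u=\eta_v$ is covered by starting from a sufficiently large, but fixed, multiple of $u^\flat$.

\begin{cor}\label{cor:common}
Fix $c\ge\bar c^{\,-1/(2n+2)}$ and let $(u_0/c,c^nV_0)\in\mathcal U$. If $\eta_u=\eta_v=\eta\to0$, then in probability
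\[
\mathcal G/\eta^{1+1/n}\to\frac{n+1}{4n}\,2^{-1/n}\varrho\,\sigma_*^2 .
\]
\end{cor}
\begin{proof}
By \eqref{eq:rates}, the run has the same losses as a run from $\mathcal U$ with rates $(\eta c^{-2},\eta c^{2n})$. These satisfy \eqref{eq:regime} for small $\eta$ and give the same $\eps$.
\end{proof}

\subsection{The Number of Scheduled Devices}
Let $\mathcal G_1$ be the leading term of \eqref{eq:floor} for $m=1$. The leading term is at most a target $\mathcal G_{\max}$ if and only if
\[
m\ge\frac{K}{1+(K-1)\mathcal G_{\max}/\mathcal G_1}.
\]
Doubling $\varrho$ is offset exactly by dividing $\eta_v$ by $2^n$. Also, one local least-squares fit after training removes $\mathcal G_v$ without any upload. On average this lowers the floor by the fraction $1/(n+1)$.

\subsection{A Closed-Form Example}
Let $n=r=1$. Give device $k$ the $d$ samples $(\sqrt d\,e_i,\sqrt d\,y_{k,i})$, where the $e_i$ are the coordinate vectors and $y_k\in\mathbb R^d$ is positive. For positive $u$, we have $F_k=\frac12\|vu-y_k\|^2$. Let $u^\flat$ be the positive unit top eigenvector of $\sum_ky_ky_k^\top$. Its eigenvalue is simple by the Perron--Frobenius theorem, so Assumption~\ref{ass:min} holds.

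Put $y_k^\perp=y_k-\ip{y_k}{u^\flat}u^\flat$. At $u^\flat$, we have $\Lambda=1$, $\nabla f_k=-\ip{y_k}{u^\flat}y_k^\perp$ and $J_k\nabla f_k=-\ip{y_k}{u^\flat}\|y_k^\perp\|^2$. Thus Assumption~\ref{ass:het} holds if the $y_k^\perp$ are nonzero and have no common zero coordinate. In that case,
\[
\mathcal G=(1+o(1))\,\frac{\eta_u\eta_v\varrho}{4K}\sum_k\ip{y_k}{u^\flat}^2\|y_k^\perp\|^2 .
\]

\begin{rem}\label{rem:scope}
The theorems concern the update \eqref{eq:update} with squared loss, equal data sizes and uniform sampling, after more than $\eps^{-2}$ rounds. Exact local gradients matter, since mini-batch noise would also feed the second term of \eqref{eq:balance}. The experiments of \cite{pma} use cross entropy, momentum and several local iterations. They motivate our question, but we do not claim that \eqref{eq:floor} predicts them.
\end{rem}

\section{Conclusion}\label{sec:conc}
We have determined the error floor that device sampling causes in PMA-FL with a ReLU extractor. The noise acts on one side of the rescaling symmetry, and pushes the extractor to the least noisy parametrization that the predictors can tolerate. The resulting floor is proportional to $\eta_u\eta_v^{1/n}$, and is divided between the extractor and the predictors in the ratio $n:1$. Unequal data sizes, nonlinear predictors and schedules driven by energy queues remain open.

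\appendices
\section{Proof of Proposition~\ref{prop:example}}\label{app:example}
\emph{Inputs.} Take input dimension $r$. Let every layer of $u^\flat$ be the matrix $W$ with diagonal entries $1$ and off-diagonal entries $-1/r$. Its inverse has positive entries. For each layer $l$ and neuron $i$, choose a basis of positive vectors $x'$ close to $e_i$, and call the inputs $x=W^{-(l-1)}x'$ the group $(l,i)$. On this group, all neurons before layer $l$ are active, only neuron $i$ is active from layer $l$ on, and no pre-activation vanishes. Hence, near $u^\flat$,
\begin{equation}\label{eq:group}
\phi(u;x)=\Big(\prod_{j>l}(W_j)_{ii}\Big)\big(e_i^\top W_l\cdots W_1x\big)\,e_i .
\end{equation}
Give all these inputs to every device. The matrix $M(u)$ with rows $\phi(u;x)^\top$ has full column rank. Below, $M$ and $DM$ are evaluated at $u^\flat$.

We claim that $DM[h]=MA$ for some matrix $A$ if and only if $h$ is tangent to $\Gamma$. Tangent directions have this property by homogeneity. Conversely, \eqref{eq:group} shows that the derivative of each row of $W_l\cdots W_1$ in direction $h$ is a multiple of that row. Thus $D(W_l\cdots W_1)[h]=X_lW^l$ with $X_l$ diagonal. Since $W$ is invertible, layer $l$ of $h$ equals $X_lW-WX_{l-1}$, with $X_0=0$. This is a tangent direction.

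Let $h_i$ perturb only row $i$ of $W_1$, by a nonzero vector orthogonal to that row. Consider the polynomial
\[
Q(w)=\det\big(DM[h_1]^\top w,\dots,DM[h_r]^\top w\big),\qquad w\in\ker M^\top .
\]
On each group $(1,i)$, let $w$ be column $i$ of $DM[h_i]$ minus its projection onto column $i$ of $M$, both restricted to that group. Let $w=0$ elsewhere. Then $w\in\ker M^\top$, and $DM[h_i]^\top w$ is a positive multiple of $e_i$. So $Q$ is not identically zero.

\emph{Labels.} By the claim, the functionals $h\mapsto w^\top DM[h]v$, with $v\in\mathbb R^r$ and $w\in\ker M^\top$, have the tangent space as their common kernel. Finitely many pairs $(v_j,w_j)$ suffice. We may take at least two, and may arrange $Q(w_j)\ne0$ by a small perturbation. For each pair, create two devices with label vectors $Mv_j\pm sw_j$, where $s>0$ is small.

Their gradients at $u^\flat$ are opposite nonzero multiples of the $j$th functional. Hence $\nabla f=0$ on $\Gamma$, and the $\nabla f_k$ span the normal space at every point of $\Gamma$. For $s=0$, the Hessian form of $f$ is a positive multiple of $\sum_j\dist(DM[h]v_j,\operatorname{range}M)^2$, which is positive on the normal space. It remains so for small $s$. Thus $u^\flat$ is a local minimizer that satisfies Assumption~\ref{ass:min}.

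Every neuron has at least two incoming weights. By induction over the layers, no nonzero $a\in\A$ is supported on a single weight. So no coordinate vector is tangent, which gives Assumption~\ref{ass:het}(i). Finally,
\[
J_kh=(M^\top M)^{-1}\big(\pm s\,DM[h]^\top w_j-M^\top DM[h]v_j\big).
\]
Since $Q(w_j)\ne0$, the determinant of $(J_kh_1,\dots,J_kh_r)$ is a nonzero polynomial in $s$, and is nonzero for small $s>0$. Rescalings multiply each $h_i$ by a scalar, so the determinant is nonzero on all of $\Gamma$. The $h_i$ are normal to $\Gamma$ everywhere, and Assumption~\ref{ass:het}(ii) follows. \qed

\section{Proof of Lemma~\ref{lem:convex} and Preliminaries}\label{app:geom}
For $u\in\Gamma$, put $\nu(u)=\frac{\varrho}{K}\sum_k(\nabla f_k(u))^2$ and $N(u)=\ip{\one}{\nu(u)}=\varrho\sigma^2(u)$. All entries of $\nu$ are positive by Assumption~\ref{ass:het}(i), and \eqref{eq:sym} gives
\begin{equation}\label{eq:nu}
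\nu(e^a\odot u)=e^{-2a}\odot\nu(u),\qquad C_k(e^a\odot u)=\operatorname{diag}(e^{Ba})\,C_k(u)\operatorname{diag}(e^{Ba}).
\end{equation}

\subsection{Proof of the Lemma}
By \eqref{eq:nu}, $N$ has a positive definite Hessian in $a$. Moreover,
\[
\|C_k(e^a\odot u)\|=\max_{\|w\|=1}\ip{e^{2Ba}}{(C_k(u)^{1/2}w)^2}
\]
is convex in $a$. A bound on $N$ bounds every entry of $a$ from below, and $\Lambda\le2$ bounds every entry of $Ba$ from above. Each weight lies on a path from an input to the last layer, along which the entries of $a$ add up to an entry of $Ba$. Thus $a$ is bounded on feasible sublevel sets. The remaining claims follow from \eqref{eq:scaling}. \qed

\subsection{Projection onto $\Gamma$}
On the open orthant containing $\Gamma$, define
\[
H(u,\bar u)=\tfrac14\ip{\one}{u^2\odot\log(u^2/\bar u^2)-u^2+\bar u^2},\qquad\nabla_uH=u\odot\log(u/\bar u).
\]
This is the entropic divergence of the squared weights, familiar from diagonal linear networks \cite{woodworth}. On compact sets it is comparable to $\|u-\bar u\|^2$.

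The function $a\mapsto H(u,e^a\odot u^\flat)$ is coercive and has a positive definite Hessian. Its minimizer defines the unique $\pi(u)\in\Gamma$ with $P(\pi^2)=P(u^2)$, as in Birch's theorem \cite{birch}. By the inverse function theorem, $\pi$ is a smooth function of $\mu=P(u^2)$, which ranges over an open cone in $\A$. For $\bar u\in\Gamma$, we have $\log(\pi/\bar u)\in\A$, and therefore
\begin{equation}\label{eq:dual}
\nabla_\mu H(\pi,\bar u)=\tfrac12\log(\pi/\bar u).
\end{equation}
Put $R(u)=H(u,\pi(u))$ and $\rho=\|u-\pi(u)\|$. Then $\nabla R=u\odot\log(u/\pi)$. Since $\nabla f_k(u)$ is orthogonal to $a\odot u$ for every $a\in\A$,
\begin{equation}\label{eq:blind}
\ip{\nabla_uH(u,\bar u)}{\nabla f_k(u)}=\ip{\nabla R(u)}{\nabla f_k(u)}\qquad(\bar u\in\Gamma).
\end{equation}
The equation $P(u^2-\pi^2)=0$ shows that $u-\pi$ is normal to $\Gamma$ up to $O(\rho^2)$. Also $\nabla R=u-\pi+O(\rho^2)$. Hence, on $\Gamma$, the Hessian $\nabla^2R$ is the orthogonal projector onto the normal space. Near any compact part of $\Gamma$, Taylor expansion at $\pi$ and Assumption~\ref{ass:min} give
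\begin{equation}\label{eq:morse}
f-F^*\asymp\rho^2,\qquad\|\nabla f\|\asymp\rho,\qquad\ip{\nabla R}{\nabla f}=(2+O(\rho))(f-F^*).
\end{equation}

\subsection{Concentration}
Put $\lambda=\log(1/\eps)$, so that $\lambda\asymp\log(1/\eta_u)$ under \eqref{eq:regime}. From now on, $\sum$ without limits means $\sum_{j=s}^{t-1}$, and $\E_j$ is the expectation given $S_0,\dots,S_{j-1}$. Let $X_j$ be martingale differences with $|X_j|\le b_j$, where $b_j$ is known before $S_j$ is drawn. For $\gamma>0$, the bound $\E_je^{\pm\gamma X_j}\le e^{\gamma^2b_j^2/2}$ and Markov's inequality give
\begin{equation}\label{eq:conc}
\Big|\sum X_j\Big|\le\gamma\sum b_j^2+\lambda^2/\gamma
\end{equation}
except with probability $2e^{-\lambda^2}$. For bounded $b_j$, the choice $\gamma=\lambda/\sqrt{t-s}$ gives $O(\lambda\sqrt{t-s})$. Since $T$ is polynomial in $1/\eps$, these bounds hold simultaneously for all $s<t\le3T$ with probability tending to one. We apply them to finitely many martingales, each stopped at the exit time in use, and work on the event where they all hold.

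\section{Proof of Lemma~\ref{lem:inflate}}\label{app:inflate}
Let $\omega_t=\|u_t\|$. A hat marks a quantity evaluated at $(u_t/\omega_t,\omega_t^nV_t)$. By \eqref{eq:rates}, round $t$ acts on this point with the learning rates
\[
p_t=\eta_u\omega_t^{-2},\qquad q_t=\eta_v\omega_t^{2n}.
\]

\emph{Step 1: A scale-free potential.} On $\Gamma$, let $\Phi(u)=\log(N(u)\|u\|^2)$ and $\Phi_0=\Phi(u^\flat)$. This function is invariant under $u\mapsto cu$ and convex in $a$. It is at least $2(\max_ia_i-\min_ia_i)-O(1)$. Therefore
\[
\cK_1=\{u\in\Gamma:\|u\|=1,\ \Phi(u)\le\Phi_0+4\}
\]
is compact. Regard $\Phi$ and $\psi=\log\|\pi\|^2=\log\ip{\one}{\mu}$ as functions of $\mu$. Let a dot denote the derivative along the vector field $\dot\mu=P\nu(\pi)$. Writing $\pi=e^a\odot u^\flat$, we have $P\nu=2P(\pi^2\odot\dot a)$. Pairing with $\one$ and with $\dot a$ gives $N=2\ip{\pi^2}{\dot a}$ and $\dot N=-4\ip{\pi^2}{\dot a^2}$. By the Cauchy--Schwarz inequality,
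\[
\dot\psi=\frac{N}{\|\pi\|^2}>0,\qquad\dot\Phi=\frac{N}{\|\pi\|^2}-\frac{4\ip{\pi^2}{\dot a^2}}{N}\le0 .
\]
Equality forces $\dot a$ to be a multiple of $\one$. Then $P\nu/N=P(\pi^2)/\|\pi\|^2$, which means that $\pi$ minimizes $\Phi$. By compactness, $\dot\Phi\le-c$ at all unit vectors of $\Gamma$ with $\Phi_0+1\le\Phi\le\Phi_0+5$.

\emph{Step 2: The loss.} Choose a small constant $\kappa$, and then $\bar c$ and $\mathcal U$ small in terms of $\kappa$. The implied constants below do not depend on these choices. Let $t_0$ be the first time at which one of the conditions
\[
\text{(a) }q_t\le\kappa,\qquad\text{(b) }\omega_t\ge\omega_0/2,\qquad\text{(c) }\dist(\hat u_t,\cK_1)+\|\hat z_t\|\le\kappa
\]
fails. Before $t_0$, we have $p_t\lesssim\eta_u$ and $p_t/q_t\lesssim\bar c$. A round changes $\hat u$ and $\log\omega$ by $O(\eta_u)$, and increases $\|\hat z\|$ by at most $O(\eta_u)$. So the local estimates remain valid at time $t_0$.

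Let $E_t=F(u_t,V_t)-F^*$ and $h_t=\sum_{k\in S_t}\|\hat g_{k,t}\|^2$. By \eqref{eq:split} and \eqref{eq:morse},
\[
E_t\asymp\hat\rho_t^2+\|\hat z_t\|^2\asymp\|\E_t\hat G_t\|^2+\E_th_t .
\]
Since $p_t\le q_t\le\kappa$, Taylor's theorem gives
\[
E_{t+1}-E_t\le-p_t\Big(\ip{\E_t\hat G_t}{\hat G_t}+\frac{h_t}{4K}\Big)-\frac{q_th_t}{4K}+O(p_t^2).
\]
The bracket has conditional mean at least $cE_t$, and deviates from its mean by $O(\sqrt{E_t})$. Apply \eqref{eq:conc} with $\gamma$ a small multiple of $1/\eta_u$. For $s<t\le\min(t_0,T)$, we obtain
\begin{equation}\label{eq:descent}
E_t-E_s+c\sum(p_jE_j+q_jh_j)\le O\Big(\sum p_j^2\Big)+o(1).
\end{equation}
The term $cp_jE_j$ absorbs $O(p_j^2)$ whenever $E_j$ exceeds a suitable multiple of $\eta_u$. Apply \eqref{eq:descent} from the last time in $[s,t]$ at which it does not, or from $s$ if there is none. This gives $E_t\le E_s+o(1)$. If moreover $\sum_{j<t}p_j\to\infty$, then \eqref{eq:descent} gives $\min_{j<t}E_j=o(1)$, and hence $E_t=o(1)$.

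\emph{Step 3: The rescaling.} We have $\mu_t/\omega_t^2=P(\hat\pi_t^2)+O(\kappa)$, where $\hat\pi_t=\pi(\hat u_t)$ is a unit vector. By \eqref{eq:balance},
\[
(\mu_{t+1}-\mu_t)/\omega_t^2=p_t^2P(\hat G_t^2)+O(p_tq_th_t),\qquad\E_t\hat G_t^2=\nu(\hat\pi_t)+O(\kappa).
\]
By \eqref{eq:descent}, $\sum p_jq_jh_j\lesssim\eta_u(1+\sum p_j^2)$. Increments of $\Phi$ and $\psi$ are unaffected when both arguments are divided by $\omega_t^2$. Hence Taylor's theorem and \eqref{eq:conc}, with $\gamma=1/\eta_u$, give
\begin{equation}\label{eq:shape}
\Theta(\mu_t)-\Theta(\mu_s)=\sum p_j^2\big(\dot\Theta(\hat\pi_j)+O(\kappa)\big)+o(1),\qquad\Theta\in\{\Phi,\psi\}.
\end{equation}
Apply this to $\Phi$, from the last time at which $\Phi(\mu_s)\le\Phi_0+2$. Step 1 yields $\Phi(\mu_t)\le\Phi_0+2+o(1)$, so $\hat\pi_t\in\cK_1$. Together with $E_t\le E_0+o(1)$, this shows that (c) does not fail. Applying \eqref{eq:shape} to $\psi(\mu_t)=2\log\omega_t+O(\kappa)$ gives
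\[
c\sum_{j<t}p_j^2-O(\kappa)\le\log(\omega_t/\omega_0)\le c'\sum_{j<t}p_j^2+O(\kappa).
\]
So (b) does not fail either.

While (a) holds, $p_t\ge\eps$ and $\log(\omega_t/\omega_0)\lesssim\lambda$. Therefore (a) fails at a time $t_0=O(\lambda\eps^{-2})$. For small $\bar c$ we have $\omega_{t_0}\ge2\omega_0$, so $\sum_{j<t_0}p_j^2\gtrsim1$ and $\sum_{j<t_0}p_j\gtrsim1/\eta_u$. Thus $E_{t_0}=o(1)$. Since $q_{t_0}=\kappa+o(1)$, the lemma holds with $\cK_0=\kappa^{1/(2n)}\cK_1$, which lies in $\Gs$ for small $\kappa$. \qed

\section{Proof of Theorem~\ref{thm:where}}\label{app:where}
Apply \eqref{eq:rates} with $c=\eta_v^{1/(2n)}$, so that the learning rates become $(\eps,1)$. Restart the clock at the stopping time $t_0=o(T)$. It suffices to prove that $u_t\to u^\star$ uniformly on $[T/2,2T]$. Put
\[
N_0=\max_{\cK_0}N,\qquad\cK=\{u\in\Gs:N(u)\le N_0+4\},\qquad d_t=\dist(u_t,\cK)+\sqrt\eps\,\|z_t\| .
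\]
The set $\cK$ is compact, is convex in $a$, and contains $u^\star$. Lemma~\ref{lem:inflate} gives $d_0=o(1)$. Let $\vartheta$ be the first time with $d_t>\kappa'$, where $\kappa'$ is a small constant. Implied constants are uniform on a fixed neighborhood of $\cK$, and do not depend on the tolerances $\delta,\theta$ below unless stated. These tolerances are fixed before $\eps\to0$.

\subsection{Basic Estimates}
Write $\pi_t=\pi(u_t)$, $\rho_t=\|u_t-\pi_t\|$, and
\[
\xi_t=\frac1m\sum_{k\in S_t}\nabla f_k(u_t),\qquad Z_t=\sum_{k\in S_t}\|z_{k,t}\|^2,\qquad Y_t=\sum_{k\in S_t}z_{k,t}^\top C_k(2I-C_k)z_{k,t},
\]
where matrices are evaluated at the current iterate. By \eqref{eq:split},
\begin{align}
\ip{h}{G_t}&=\ip{h}{\xi_t}-\frac1m\sum_{k\in S_t}\ip{J_kh}{g_{k,t}}+\frac1{2m}\sum_{k\in S_t}z_{k,t}^\top DC_k[h]z_{k,t},\label{eq:G}\\
z_{k,t+1}&=(I-\alpha_{k,t}C_k)z_{k,t}-\big(v_k^*(u_{t+1})-v_k^*(u_t)\big).\label{eq:z}
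\end{align}
Before $\vartheta$, we thus have $\|G_t-\xi_t\|\lesssim\sqrt{Z_t}+Z_t$ and $\|u_{t+1}-u_t\|\lesssim\eps(1+Z_t)$, with $\eps Z_t\le\kappa'^2$. In particular, each step stays in the region where everything is smooth.

Let $s<t\le\min(\vartheta,3T)$ and $\tau=\eps^2(t-s)$. Inequality \eqref{eq:conc}, with $b_j=O(\|z_j\|^2)$ and $\gamma=\eps/\lambda$, gives
\begin{equation}\label{eq:sample}
\sum\frac1K\sum_{k=1}^Kz_{k,j}^\top C_kz_{k,j}=\big(1+O(\lambda^{-1})\big)\sum\frac1m\sum_{k\in S_j}z_{k,j}^\top C_kz_{k,j}+O(\lambda^3/\eps).
\end{equation}
In particular, $\sum\|z_j\|^2\lesssim\sum Z_j+\lambda^3/\eps$. Using $\|z_j\|\le\eps^{-1/2}$ and $\eps\|z_j\|\le\sqrt\eps\|z_j\|^2+\eps^{3/2}$, we get
\[
\eps\sum(\|z_j\|+\|z_{j+1}\|)\|u_{j+1}-u_j\|\lesssim\mathcal E:=\eps^{3/2}\sum Z_j+\sqrt\eps\,(\tau+\lambda^3).
\]
Taking squared norms in \eqref{eq:z} now gives
\begin{equation}\label{eq:energy}
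\eps\sum Y_j=\eps\|z_s\|^2-\eps\|z_t\|^2+O(\mathcal E).
\end{equation}
Equation \eqref{eq:z} also says that $\alpha_{k,j}g_{k,j}=z_{k,j}-z_{k,j+1}+O(\|u_{j+1}-u_j\|)$. For a vector field $h(u)$ with bounded values and derivatives, summation by parts gives
\begin{equation}\label{eq:parts}
\eps\sum\sum_{k\in S_j}\ip{J_kh(u_j)}{g_{k,j}}=O\Big(\mathcal E+\tau\max_j\|h(u_j)\|\Big).
\end{equation}
Next, pair \eqref{eq:balance} with $\one$. Since $\mu_s$ and $\mu_t$ are bounded,
\begin{equation}\label{eq:total}
\frac{n\eps}{m}\sum\sum_{k\in S_j}\|g_{k,j}\|^2=\eps^2\sum\|G_j\|^2+O(1).
\end{equation}
Here $\eps^2\|G_j\|^2\lesssim\eps^2+\kappa'^2\eps Z_j$. For small $\kappa'$, it follows that
\begin{equation}\label{eq:Z}
\eps\sum Z_j\lesssim1+\tau,\qquad\mathcal E=o(1+\tau).
\end{equation}
Finally, suppose that $d_j\le\delta$ on $[s,t]$. Let either $a_j=\one$, or $a_j=\log(\pi_j/\bar u)$ with $\bar u\in\cK$. Then
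\begin{equation}\label{eq:noise}
\eps^2\sum\|G_j-\xi_j\|^2\lesssim\delta^2(1+\tau),\qquad\eps^2\sum\ip{a_j}{G_j^2-\nu(\pi_j)}=O\big(\delta(1+\tau)\big).
\end{equation}
The first bound follows from \eqref{eq:Z} and $\eps Z_j\le\delta^2$. For the second, use $\|G_j^2-\xi_j^2\|\lesssim\delta+\|G_j-\xi_j\|^2/\delta$ and $\E_j\xi_j^2=\nu(\pi_j)+O(\delta)$. Then apply \eqref{eq:conc} to the entries of $\xi_j^2-\E_j\xi_j^2$ and to its inner product with $\log|\pi_j|$. This covers all $\bar u$ at once.

\subsection{Unstable Predictors Are Excited}
Call round $t$ \emph{quiet} if $t<\vartheta$ and $\rho_t+\|z_t\|\le1/\lambda$, and \emph{loud} otherwise. Let $\ell=\lceil\lambda^2\rceil$. The next lemma is an escape argument in the spirit of \cite{pemantle}.

\begin{lem}\label{lem:seed}
For every $\theta>0$ there is $p_0>0$ with the following property for small $\eps$. If round $t$ is quiet and $\Lambda(u_t)>2+\theta$, then $[t,t+\ell)$ contains a loud round with conditional probability at least $p_0$.
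\end{lem}
\begin{proof}
Constants in this proof may depend on $\theta$. Choose $k$ with $\|C_k(u_t)\|>2+\theta$. Some number in $[2+\theta/2,2+\theta]$ has distance at least $\theta/(4r)$ from the spectrum of $C_k(u_t)$. Let $\Pi(u)$ be the spectral projector of $C_k(u)$ for the eigenvalues above this number. It is nonzero and Lipschitz on a ball of constant radius around $u_t$. Until the first loud round in $[t,t+\ell)$, the extractor moves by $O(\eps)$ per round. By \eqref{eq:z}, the vectors $w_j=\Pi(u_j)z_{k,j}/\eps$ then satisfy
\[
w_{j+1}=(I-\alpha_{k,j}C_k(u_j))w_j+y(S_j)+o(1),\qquad y(S)=\Pi(u_t)J_k(\pi_t)\frac1m\sum_{i\in S}\nabla f_i(\pi_t).
\]
Since $m\le K-2$ and $\sum_i\nabla f_i(\pi_t)=0$, the averages over sets $S\not\ni k$ span the same space as all the $\nabla f_i(\pi_t)$. By Assumption~\ref{ass:het}(ii) and compactness, some $S\not\ni k$ has $\|y(S)\|\ge c$. Let $A$ be a constant. If $\|w_t\|<A$, drawing this set $\lceil3A/c\rceil$ times in a row produces a loud round or $\|w_j\|\ge A$. This has probability bounded below.

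Suppose now that $\|w_{j_0}\|\ge A$. While the rounds remain quiet, $\|w_{j+1}\|\ge(1+\alpha_{k,j}\theta/2)\|w_j\|-c'$. With $U_i=\prod_{j=j_0}^{j_0+i-1}(1+\alpha_{k,j}\theta/2)$, we get
\[
\|w_{j_0+i}\|\ge U_i\Big(A-c'\sum_{i'\ge1}U_{i'}^{-1}\Big).
\]
We have $\E U_i^{-1}=q^i$ for a constant $q<1$. Take $A=1+2c'/(1-q)$. By Markov's inequality, the bracket is at least one with probability at least $1/2$. Also $U_{\lfloor\ell/2\rfloor}\ge1/\eps$ with probability tending to one. If both occur, a loud round appears, since otherwise $\|z_k\|$ would reach one.
\end{proof}

\subsection{Confinement over Short Windows}
Let $L=\lceil\eps^{-3/2}\rceil$.

\begin{lem}\label{lem:window}
There is $A_1\ge1$ such that, for every small $\delta>0$, the following holds with probability tending to one. Whenever $s\le2T$, $s<\vartheta$, $d_s\le\delta$ and $N(\pi_s)\le N_0+3$, we have $d_t\le A_1\delta$ on $[s,s+L]$, and $d_{s'}\le\delta$ for some $s'\in(s,s+L]$.
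\end{lem}
\begin{proof}
Let $\bar u$ be $1-\delta$ times a point of $\cK$ nearest to $u_s$. Then $c_0I\preceq C_k(\bar u)\preceq(2-2\delta)I$ for a constant $c_0>0$. Put
\[
\mathcal W_j=H(u_j,\bar u)+\frac{\eps}{4m}\|z_j\|^2 .
\]
We have $\mathcal W_s\le A_0\delta^2$ for a constant $A_0$. Let $t$ be the first time after $s$ with $\mathcal W_t>2A_0\delta^2$, or $s+L$ if that is earlier. For $s\le j<t$, we have $\|u_j-\bar u\|+d_j\lesssim\delta$, so $t\le\vartheta$.

Expand the increments of $H$ by \eqref{eq:G}, with $h=\nabla_uH(u_j,\bar u)=u_j-\bar u+O(\delta^2)$. By \eqref{eq:blind}, \eqref{eq:morse} and \eqref{eq:conc}, the terms with $\xi_j$ contribute at most $-c\eps\sum\rho_j^2+O(\eps\lambda\sqrt L)$. The martingale used here does not depend on $\bar u$. The terms linear in $g_{k,j}$ are bounded by \eqref{eq:parts}, and the Taylor remainders are $O(\eps^2+\delta^2\eps Z_j)$. Furthermore, $DC_k[h]=C_k(u_j)-C_k(\bar u)+O(\delta^2)$. Adding \eqref{eq:energy}, we obtain
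\[
\mathcal W_t-\mathcal W_s\le-c\eps\sum\rho_j^2+\frac{\eps}{2m}\sum\sum_{k\in S_j}z_{k,j}^\top Q_{k,j}z_{k,j}+O(\delta^2)\,\eps\sum Z_j+o(1),
\]
where
\[
Q_{k,j}=\tfrac12\big(2I-C_k(u_j)\big)^2-\bar Q_k,\qquad\bar Q_k=2I-C_k(\bar u).
\]
Now $2\delta I\preceq\bar Q_k\preceq(2-c_0)I$ and $2I-C_k(u_j)=\bar Q_k+O(\delta)$. By Young's inequality,
\[
Q_{k,j}\preceq\tfrac12\big(1+\tfrac{c_0}2\big)\bar Q_k^2-\bar Q_k+O(\delta^2)I\preceq-\tfrac{c_0^2}{4}\bar Q_k+O(\delta^2)I\preceq-c\delta I .
\]
Consequently,
\[
\mathcal W_t+c\eps\sum(\rho_j^2+\delta Z_j)\le\mathcal W_s+o(1).
\]
Thus $t=s+L$, which proves the first claim.

Together with \eqref{eq:sample}, the last display gives $\sum(\rho_j^2+\|z_j\|^2)\lesssim\lambda^3/\eps$. So the window has $O(\lambda^5/\eps)$ loud rounds. Suppose that every quiet round in $(s,s+L]$ has $\Lambda>2+\delta^2$. Divide time into fixed consecutive blocks of length $\ell$. By Lemma~\ref{lem:seed}, each block inside the window contains a loud round with probability at least $p_0$, conditionally on the history at its start. Apply \eqref{eq:conc} to the centered indicators of these events. It shows that at least $p_0L/(2\ell)$ blocks contain a loud round. This is a contradiction, since $L/\ell\gg\lambda^5/\eps$.

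Hence some quiet $s'\in(s,s+L]$ has $\Lambda(u_{s'})\le2+\delta^2$. The point $(1-\delta^2)\pi_{s'}$ lies in $\Gs$ and has $N\le N_0+3+O(\delta)$, so it lies in $\cK$. Therefore $d_{s'}=O(\delta^2)\le\delta$.
\end{proof}

\subsection{Drift over Long Intervals}
\begin{lem}\label{lem:drift}
Let $\theta>0$, let $\delta$ be small in terms of $\theta$, and let $\eps$ be small in terms of both. If $s<t\le\min(\vartheta,2T)$ and $d_j\le\delta$ on $[s,t]$, then for every $\bar u\in\cK$,
\begin{equation}\label{eq:drift}
4H(\pi_t,\bar u)-4H(\pi_s,\bar u)\le\theta+\eps^2\sum\big(N(\bar u)-N(\pi_j)+\theta\big).
\end{equation}
\end{lem}
\begin{proof}
Put $a_j=\log(\pi_j/\bar u)$. We have $\mu_j=P(u_j^2)+O(\delta^2)$. Each increment of $\mu_j$ is $O(\eps^2+\eps Z_j)=O(\delta^2)$, and their norms add up to $O(1+\tau)$ by \eqref{eq:Z}. By \eqref{eq:dual} and \eqref{eq:balance}, the left side of \eqref{eq:drift} therefore equals
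\begin{equation}\label{eq:two}
2\eps^2\sum\ip{a_j}{G_j^2}-\frac{2\eps}m\sum\sum_{k\in S_j}\ip{Ba_j}{g_{k,j}^2}+O\big(\delta^2(1+\tau)\big).
\end{equation}
By \eqref{eq:nu},
\[
2\ip{a_j}{\nu(\pi_j)}\le\ip{e^{2a_j}-\one}{\nu(\pi_j)}=N(\bar u)-N(\pi_j).
\]
With \eqref{eq:noise}, this bounds the first term of \eqref{eq:two} by $\eps^2\sum(N(\bar u)-N(\pi_j))+O(\delta(1+\tau))$.

For the second term, take $u,\bar u\in\cK$ and put $a=\log(u/\bar u)$ and $C=C_k(u)$. The form $z^\top C(2I-C)z$ is nonnegative, and vanishes only if $Cz=2z$. For such a $z$, convexity of $\Gs$ gives $z^\top C_k(e^{-xa}\odot u)z\le2\|z\|^2$ for $x\in[0,1]$, with equality at $x=0$. Differentiating at zero yields $\ip{Ba}{z^2}\ge0$. By compactness of $\cK\times\cK\times\{\|z\|=1\}$, for each $\theta'>0$ there is thus a constant $A(\theta')$ with
\[
-\ip{Ba}{(Cz)^2}<\theta'\|z\|^2+A(\theta')\,z^\top C(2I-C)z\qquad(z\ne0).
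\]
By continuity, this also holds for $u$ near $\cK$, with $a=\log(\pi(u)/\bar u)$. By \eqref{eq:energy} and \eqref{eq:Z}, the second term of \eqref{eq:two} is then at most $O(\theta'+A(\theta')\delta^2)(1+\tau)$. Choosing first $\theta'$ and then $\delta$ small proves the lemma.
\end{proof}

\subsection{Completion of the Proof}
Fix a small $\theta$, and a $\delta\le\theta^2$ that is small enough for Lemmas~\ref{lem:window} and~\ref{lem:drift}. Let $t_1$ be the first time with $N(\pi_t)>N_0+3$, or $2T$ if that is earlier. Repeated use of Lemma~\ref{lem:window}, with tolerance $\delta/A_1$, gives $d_t\le\delta$ on $[0,t_1]$. In particular, $t_1<\vartheta$.

Suppose that $N(\pi_{t_1})>N_0+3$. Let $s<t_1$ be the last time with $N(\pi_s)\le N_0+2$. Then $N(\pi_j)\ge N_0+2-O(\delta)$ on $[s,t_1]$. Take a point of $\cK$ nearest to $u_s$, and move it a fraction $\theta$ of the way to $u^\star$ in the coordinates $a$. By convexity, the resulting $\bar u\in\cK$ has $N(\bar u)\le N_0+2-2\theta+O(\delta)$. So the sum in \eqref{eq:drift} is nonpositive, and $H(\pi_{t_1},\bar u)=O(\theta)$. This gives $N(\pi_{t_1})\le N_0+2+O(\sqrt\theta)$, a contradiction. Hence
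\begin{equation}\label{eq:tube}
d_t\le\delta\qquad(0\le t\le2T).
\end{equation}

Now take $\bar u=u^\star$ and put $H_j=H(\pi_j,u^\star)$. Strong convexity of $N$ on $\cK$ and \eqref{eq:tube} give $N(\pi_j)-N(u^\star)\ge cH_j-\theta$. Therefore
\[
4(H_t-H_s)\le\theta-\eps^2\sum(cH_j-2\theta).
\]
Let $t\in[T/2,2T]$. Since $\eps^2T\to\infty$, we cannot have $cH_j>3\theta$ on all of $[0,t]$. Applying the inequality from the last $s\le t$ with $cH_s\le3\theta$ gives $H_t=O(\theta)$. Thus $\|u_t-u^\star\|=O(\sqrt\theta)$ on $[T/2,2T]$, and $\theta$ was arbitrary. \qed

\section{Proof of Theorem~\ref{thm:floor}}\label{app:floor}
We keep the normalization and the clock of Appendix~\ref{app:where}. The rounds defining $\mathcal G$ form an interval of length $T$ inside $[T/2,2T]$. Write $\avg$ for the average over it. On this interval $\tau=\eps^2T$ grows as a power of $1/\eps$, and $d_j+\|u_j-u^\star\|=o(1)$ uniformly. Here $o(\cdot)$ refers to letting first $\eps$ and then $\theta$ tend to zero. Put $N^\star=N(u^\star)=\varrho\sigma^2(u^\star)$. By \eqref{eq:Z} and \eqref{eq:noise},
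\begin{equation}\label{eq:avg}
\avg Z_j=O(\eps),\qquad\avg\|G_j-\xi_j\|^2=o(1),\qquad\avg\|G_j\|^2=N^\star+o(1).
\end{equation}

\emph{The predictors.} Dividing \eqref{eq:total} and \eqref{eq:energy} by $\eps T$ gives
\[
\avg\frac1m\sum_{k\in S_j}\|g_{k,j}\|^2=\frac{\eps N^\star}{n}+o(\eps),\qquad\avg Y_j=o(\eps).
\]
Since $Y_j=\sum_{k\in S_j}(2z_{k,j}^\top C_kz_{k,j}-\|g_{k,j}\|^2)$, it follows that
\[
\avg\frac1m\sum_{k\in S_j}z_{k,j}^\top C_kz_{k,j}=\frac{\eps N^\star}{2n}+o(\eps).
\]
As $\lambda^3/(\eps T)=o(\eps)$, equation \eqref{eq:sample} yields $\mathcal G_v=\eps N^\star/(4n)+o(\eps)$.

\emph{The extractor.} For some point $\tilde u_j$ between $u_j$ and $u_{j+1}$,
\begin{equation}\label{eq:R}
R(u_{j+1})-R(u_j)=-\eps\ip{\nabla R(u_j)}{G_j}+\frac{\eps^2}2G_j^\top\nabla^2R(\tilde u_j)G_j .
\end{equation}
The left side telescopes, so its average is $O(1/T)=o(\eps^2)$. The Hessian is within $o(1)$ of the normal projector at $u^\star$, and $\xi_j$ is within $o(1)$ of the normal space there. By \eqref{eq:avg}, the last term has average $\eps^2N^\star/2+o(\eps^2)$.

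Expand the remaining term by \eqref{eq:G}, with $h=\nabla R(u_j)=o(1)$. The part that is quadratic in $z$ has average $o(\eps^2)$ by \eqref{eq:avg}. The part that is linear in $g_{k,j}$ has average $o(\eps^2)$ by \eqref{eq:parts} and \eqref{eq:Z}. By \eqref{eq:conc}, replacing $\xi_j$ with $\nabla f(u_j)$ changes the average by $O(\eps\lambda/\sqrt T)=o(\eps^2)$. With \eqref{eq:morse}, the average of \eqref{eq:R} becomes
\[
(2+o(1))\,\eps\,\mathcal G_u=\tfrac12\eps^2N^\star+o(\eps^2).
\]
Thus $\mathcal G_u=\eps N^\star/4+o(\eps)$. Adding the two parts and using Lemma~\ref{lem:convex} gives \eqref{eq:floor}. \qed

\end{document}
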